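# DNF Resolution and the binary encoding of the weak Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary encoding $\text{Bin-PHP}^m_n$ of the weak Pigeonhole Principle, with $n$ a power of $2$, in the extension $\mathrm{Res}(s)$ of Resolution to $s$-DNFs. We prove that $\text{Bin-PHP}^{2n}_n$ requires size $2^{n^{\Omega(1)}}$ for all $s$ up to a small constant times $\log^2 n$. It requires size $n^{\Omega(\log n)}$ even when there is no bound on $s$. The bounds remain superpolynomial for $m=n^{1+o(1)}$ pigeons, and in that range they answer a question of Dantchev, Galesi, Ghani and Martin. For the unary $\mathrm{PHP}^{2n}_n$ we deduce an exponential lower bound for $s$ up to a small constant times $\log n$, improving a theorem of Razborov.

The same method extends the size-width relation of Ben-Sasson and Wigderson to $\mathrm{Res}(s)$. If a $d$-CNF in $N$ variables has a $\mathrm{Res}(s)$ refutation of size $S$, then it has a Resolution refutation of width $d+O((N\log S)^{s/(s+1)})$.

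## 1. Introduction

The weak Pigeonhole Principle says that $m$ pigeons cannot be sent injectively to $n$ holes when $m$ is substantially larger than $n$. The *unary* encoding of its negation has a variable for each pigeon and hole. The *binary* encoding describes the hole of each pigeon by $\log n$ bits.

The complexity of this principle changes sharply within the hierarchy $\mathrm{Res}(s)$ of Krajíček [14]. With $2n$ pigeons it is exponentially hard for small $s$ [4, 19, 20]. Yet Maciel, Pitassi and Woods [16] gave quasipolynomial refutations for polylogarithmic $s$. They conjectured that polynomial size is impossible in Frege systems of small depth, such as depth $2$ or $3$ (see also [3]).

Dantchev, Galesi, Ghani and Martin [9] proposed to obtain lower bounds for unary encodings from lower bounds for binary encodings in $\mathrm{Res}(\log n)$. For the binary Pigeonhole Principle their method reaches $s=\log^{1/2-\epsilon}n$. They singled out as a major open problem a $\mathrm{Res}(\log)$ lower bound for the standard principle, like the one known for a relativised variant [6].

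We solve this problem for $m=n^{1+o(1)}$. For $2n$ pigeons, exponential hardness continues up to $s$ of order $\log^2 n$, and superpolynomial hardness holds for arbitrary DNFs.

## 2. Overview of the results

A *DNF-refutation* is a $\mathrm{Res}(s)$ refutation with no bound on $s$. This system is often called depth-2 Frege. Table 1 summarises the case $m=2n$.

| encoding | lower bound | earlier work | this paper |
|---|---|---|---|
| binary | exponential in $\mathrm{Res}(s)$ | $s=\log^{1/2-\epsilon}n$ [9] | $s=\Omega(\log^2 n)$ |
| binary | DNF-refutations | relativised variant only [6] | $n^{\Omega(\log n)}$ |
| unary | exponential in $\mathrm{Res}(s)$ | $s=\Omega(\log n/\log\log n)$ [19] | $s=\Omega(\log n)$ |

*Table 1. Lower bounds for $2n$ pigeons and $n$ holes.*

### 2.1. The weak Pigeonhole Principle

Exponential lower bounds for the unary $\mathrm{PHP}^{2n}_n$ were proved for $s=2$ in [4], for $s=\sqrt{\log n/\log\log n}$ in [20], and for $s=\epsilon\log n/\log\log n$ in [19]. The binary bound of [9] is $2^{n^{1-\delta}}$ and holds for every $m>n$.

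Atserias, Müller and Oliva [6] proved a lower bound of $2^{(\log n)^{3/2-\epsilon}}$ for DNF-refutations of the relativised principle, in which the formula selects $2n$ pigeons out of $n^2$. Conneryd [8] recently obtained depth-2 lower bounds for random CNFs of logarithmic width, through near-maximal Polynomial Calculus degree.

**Our Results.** The main theorem is the following.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for every sufficiently large power of two $n$ and every $m$ with $n<m\le n^{1+c}$. Put*
$$b=\frac{c\log^2 n}{\log(2m/n)}.$$

1. *Every $\mathrm{Res}(b)$ refutation of $\text{Bin-PHP}^m_n$ has size at least $2^{n^c}$.*
2. *Every DNF-refutation of $\text{Bin-PHP}^m_n$ has size at least $2^b$.*

For $m=2n$, the refutations of [16], translated to the binary encoding, show that neither part can hold for $b$ beyond some fixed power of $\log n$.

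As envisaged in [9], the binary argument also yields unary lower bounds.

**Corollary 2.** *With $c,n,m,b$ as in Theorem 1, the unary $\mathrm{PHP}^m_n$, even with functionality axioms, requires size $2^{n^c}$ in $\mathrm{Res}(b/\log n)$ and size $2^b$ in $\mathrm{Res}(b)$.*

Arteche [3, footnote 3] reports a claim, not yet fully verified, of an $n^{\Omega(\log n)}$ lower bound for the unary $\mathrm{PHP}^{2n}_n$ in $\mathrm{Res}(\log)$. We have not seen that argument. The second part of Corollary 2 is a bound of the same kind, and we claim no priority for it. Such a bound does not give Theorem 1 by substitution, since a term reading one bit from each of $s$ pigeons expands into $(n/2)^s$ positive unary terms.

### 2.2. Resolution and Res(s)

Ben-Sasson and Wigderson [7] showed that a short Resolution refutation implies a narrow one. This reduces many size lower bounds to width lower bounds. In $\mathrm{Res}(s)$, the arguments of [1, 9, 19, 20] also need a random restriction designed for the formula at hand.

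**Our Results.** We show that sufficiently large width is enough on its own.

**Theorem 3.** *Let $\mathcal F$ be a $d$-CNF in $N$ variables with a $\mathrm{Res}(s)$ refutation of size $S$. Then*
$$w(\vdash\mathcal F)\le d+48\,(N\log 2S)^{s/(s+1)}.$$

The case $s=1$ is the theorem of [7]. In general, a CNF of constant width that needs refutation width $\Omega(N)$ needs size $2^{\Omega(N^{1/s})}$ in $\mathrm{Res}(s)$.

### 2.3. Main technical contributions

Both theorems start from a family of restrictions that are locally consistent with the formula. We draw a member $\rho$ with probability proportional to $\lambda^{-|\rho|}$. Undoing the satisfaction of one $s$-term, in all possible ways, then costs a factor of at most $(1+\lambda)^s$, whatever the family is.

For product distributions, this is essentially the count of useful terms by Lovett, Wu and Zhang [15]. Theorem 3 applies it repeatedly to the Atserias–Dalmau family [5].

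For Theorem 1 with $m=2n$, each pigeon keeps only $O(1)$ of its $\log n$ bits. This allows $\lambda=O(1/\log n)$, so $(1+\lambda)^s$ is a small power of $n$ until $s$ has order $\log^2 n$. In comparison, Håstad's lemma [12] needs $\lambda s=O(1)$, and the lemmas of [19, 20] lose a factor exponential in $s$. Three further steps are needed.

1. We make the failure probability exponentially small by satisfying many terms at once (Lemma 6). The subsampling used here is inspired by [2, 18].
2. We show that the subcubes of holes left to the pigeons contain an expander, once small inconsistencies are conditioned away (Lemmas 7–11).
3. We show that a DNF which is hard to decide has many terms that can be satisfied together consistently (Lemma 13). This uses closures in expanders, in the tradition of [1].

### 2.4. Structure of the paper

Section 3 contains the preliminaries. Theorem 3, which is the simplest use of the method, is proved in Section 4. Theorem 1 is proved in Section 5 and Corollary 2 in Section 6. Section 7 lists what remains open.

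## 3. Preliminaries

Logarithms are to base $2$. A *term* is a set of literals, read as a conjunction. A *restriction* is a consistent set of literals. A restriction $\alpha$ *satisfies* a term $T$ if $T\subseteq\alpha$, and it satisfies a DNF if it satisfies one of its terms.

We order the terms of each DNF arbitrarily. When the DNF is understood, $\mathrm{first}(\alpha)$ denotes its first term satisfied by $\alpha$.

Let $\ell=\log n$ and identify the holes with $\{0,1\}^\ell$. The formula $\text{Bin-PHP}^m_n$ has variables $\omega_{i,j}$ for $i\in[m]$ and $j\in[\ell]$. For each hole $a$ and each pair of distinct pigeons, it has a clause of width $2\ell$ saying that they do not both go to $a$. A restriction of these variables is the same thing as a sequence of subcubes $Q_1,\dots,Q_m$, where $Q_i$ is the set of holes still open to pigeon $i$.

### 3.1. Res(s) and Resolution

The lines of a $\mathrm{Res}(s)$ refutation are DNFs whose terms have at most $s$ literals. The initial lines are the clauses of the CNF and the axioms $x\vee\neg x$. The last line is the empty DNF. The rules are
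$$\frac{\mathcal D_1\vee T_1\quad \mathcal D_2\vee T_2}{\mathcal D_1\vee\mathcal D_2\vee(T_1\wedge T_2)},\qquad
\frac{\mathcal D_1\vee\bigvee_{l\in T}\neg l\quad \mathcal D_2\vee T}{\mathcal D_1\vee\mathcal D_2},\qquad
\frac{\mathcal D}{\mathcal D\vee T},\qquad
\frac{\mathcal D\vee(T_1\wedge T_2)}{\mathcal D\vee T_1}.$$
The *size* is the number of lines. We write $w(\vdash\mathcal F)$ for the least width of a Resolution refutation of $\mathcal F$.

We use only two properties of these rules. Each inference creates at most one new term. Each inference is also *strongly sound* [20]: a restriction that satisfies the premises satisfies the conclusion.

### 3.2. Weighted restrictions

Let $\mathcal A$ be a nonempty family of restrictions and let $\lambda>0$. The *$\lambda$-weighted distribution* on $\mathcal A$ is given by $\mu(\rho)\propto\lambda^{-|\rho|}$. If $\rho\subseteq\rho'$ both lie in $\mathcal A$, and $|T|\le s$, then
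$$\mu(\rho)=\lambda^{|\rho'\setminus\rho|}\mu(\rho')
\qquad\text{and}\qquad
\sum_{A\subseteq T}\lambda^{|A|}\le(1+\lambda)^s. \tag{1}$$

## 4. Res(s) and Resolution width

Let $\mathcal F$ be as in Theorem 3. We may assume that $w:=w(\vdash\mathcal F)>d\ge1$.

**Lemma 4** (Atserias and Dalmau [5])**.** *There is a nonempty family $\mathcal H$ of restrictions, closed under subsets, in which no member falsifies a clause of $\mathcal F$ and every member of size less than $w$ can be extended within $\mathcal H$ to any given variable.*

For $\rho\in\mathcal H$ and an $s$-DNF $\mathcal D$, let $M(\mathcal D,\rho)$ consist of the inclusion-minimal members of
$$\{T\setminus\rho:\ T\text{ a term of }\mathcal D,\ \rho\cup T\in\mathcal H\}.$$
An extension of $\rho$ in $\mathcal H$ satisfies $\mathcal D$ if and only if it contains a member of $M(\mathcal D,\rho)$.

**Lemma 5.** *Let $\rho\in\mathcal H$, and draw $\rho'$ from the $\lambda$-weighted distribution $\mu$ on the extensions of $\rho$ in $\mathcal H$. Then:*

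1. $|M(\mathcal D,\rho')|\le|M(\mathcal D,\rho)|$ *always;*
2. $\mathbb E\,|M(\mathcal D,\rho')|\le(1+\lambda)^s$;
3. $\mathbb E\,|\rho'\setminus\rho|\le2N/\lambda$.

*Proof.* Let $A\in M(\mathcal D,\rho')$ and put $\rho''=\rho'\cup A\in\mathcal H$. Any term $T\subseteq\rho''$ of $\mathcal D$ has $\rho'\cup T\in\mathcal H$ and $T\setminus\rho'\subseteq A$. By minimality, $T\setminus\rho'=A$.

For part 1, choose such a $T$ with $T\setminus\rho\in M(\mathcal D,\rho)$. This shows that each $A$ has the form $A_0\setminus\rho'$ with $A_0\in M(\mathcal D,\rho)$.

For part 2, choose $T=\mathrm{first}(\rho'')$, which gives $A\subseteq\mathrm{first}(\rho'')$. The map $(\rho',A)\mapsto(\rho'',A)$ is injective. Hence, by (1),
$$\sum_{\rho'}\mu(\rho')\,|M(\mathcal D,\rho')|
\le\sum_{\rho''\text{ satisfying }\mathcal D}\mu(\rho'')\sum_{A\subseteq\mathrm{first}(\rho'')}\lambda^{|A|}
\le(1+\lambda)^s.$$

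For part 3, deleting a given literal of $\rho'\setminus\rho$ is injective and multiplies the probability by $\lambda$. So each of the $2N$ literals lies in $\rho'\setminus\rho$ with probability at most $1/\lambda$. ∎

*Proof of Theorem 3.* Put $L=\log 2S$ and let $\lambda>0$. Call a line $\mathcal D$ a *bottleneck* for $\rho$ if $|M(\mathcal D,\rho)|>8(1+\lambda)^s$.

Pass from $\rho$ to $\rho'$ as in Lemma 5. No new bottleneck appears, and each old one survives with probability at most $1/8$. By Markov's inequality, more than half survive with probability at most $1/4$. Likewise $|\rho'\setminus\rho|>4N/\lambda$ with probability at most $1/2$. So some $\rho'$ avoids both events.

Starting from the empty restriction and repeating at most $L$ times, we obtain $\rho\in\mathcal H$ with $|\rho|\le4NL/\lambda$ and no bottlenecks. For each line $\mathcal D$, the set $V(\mathcal D)$ of variables occurring in $M(\mathcal D,\rho)$ has size at most $q:=8s(1+\lambda)^s$.

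Suppose that $w\ge d+|\rho|+3q$. A *witness* for $\mathcal D$ is an extension of $\rho$ to exactly the variables $V(\mathcal D)$ that lies in $\mathcal H$ and does not satisfy $\mathcal D$. No further extension of a witness in $\mathcal H$ satisfies $\mathcal D$. The last line has the witness $\rho$.

Given a witness for a conclusion, extend it within $\mathcal H$ to $V(\mathcal D')$ for each premise $\mathcal D'$. By strong soundness, some premise is not satisfied. Forgetting the other variables gives a witness for that premise.

We eventually reach a witness for an initial line. Extending it to the at most $d$ variables of that line satisfies the line, which is a contradiction. Hence
$$w<d+4NL/\lambda+24s(1+\lambda)^s.$$

Let $x=(NL/s)^{1/(s+1)}$ and note that $s^{1/(s+1)}<3/2$. If $x\ge2$, take $\lambda=x-1$. Then
$$w-d<32sx^s\le48(NL)^{s/(s+1)}.$$
If $x<2$, then $(NL)^{s/(s+1)}>N/3$, and the theorem follows from $w\le N$. ∎

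## 5. Res(s) and the binary weak Pigeonhole Principle

### 5.1. Satisfying many terms at once

We now need a single restriction to handle exponentially many lines. Let $\mathcal A$ be any nonempty family of restrictions, with $\lambda$-weighted distribution $\mu$, and let $\mathcal D$ be an $s$-DNF.

**Definition.** A *$v$-flower* for $\mathcal D$ over $\rho\in\mathcal A$ consists of a *core* $K\supseteq\rho$ and *petals* $P_1,\dots,P_v$. These are $v+1$ pairwise disjoint sets of literals whose union is a restriction, such that:

- $K$ does not satisfy $\mathcal D$, but each $K\cup P_j$ does;
- every restriction between $\rho$ and $K\cup P_1\cup\dots\cup P_v$ lies in $\mathcal A$.

**Lemma 6** (Flower Lemma)**.** *For every positive integer $h$ with $hs\le v$,*
$$\Pr_{\rho\sim\mu}[\mathcal D\text{ has a }v\text{-flower over }\rho]
\le\left(\frac{hs(1+\lambda)^s}{v}\right)^h.$$

*Proof.* A *trail* to $\rho$ is a chain $\rho_1\supseteq\dots\supseteq\rho_{h+1}=\rho$ with $\rho_1\in\mathcal A$ such that, for each $k\le h$, the restriction $\rho_k$ satisfies $\mathcal D$ and
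$$\rho_k\setminus\rho_{k+1}\subseteq\mathrm{first}(\rho_k).$$
Count trails by choosing $\rho_1$ and then the successive differences. By (1), the expected number of trails to $\rho\sim\mu$ is at most $(1+\lambda)^{sh}$. By Markov's inequality, it suffices to show that a flower over $\rho$ gives at least $(v/hs)^h$ trails to $\rho$.

Take any $J\subseteq[v]$ of size $hs$ and put $J_1=J$. For $k=1,\dots,h$, let
$$T_k=\mathrm{first}\Big(K\cup\bigcup_{j\in J_k}P_j\Big),
\qquad J_{k+1}=\{j\in J_k:P_j\cap T_k=\emptyset\}.$$
Each step removes at least one index and at most $s$, so every $T_k$ is defined. Put $\rho_k=\rho\cup T_k\cup\dots\cup T_h$. Since
$$T_k\subseteq\rho_k\subseteq K\cup\bigcup_{j\in J_k}P_j,$$
we have $\mathrm{first}(\rho_k)=T_k$. So these restrictions form a trail.

The restriction $\rho_1$ meets at least $h$ petals, and all the petals it meets have indices in $J$. A given trail therefore arises from at most a fraction $(hs/v)^h$ of the sets $J$. ∎

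### 5.2. Isolating the properties of the restriction

We make no attempt to optimise constants. Put $\gamma=2^{-700}$ and $c=\gamma^2/10^4$. Let $n<m\le n^{1+c}$, and set
$$g=\lceil\log(2m/n)\rceil,\qquad
\Delta=\lfloor n^{\gamma/20}\rfloor,\qquad
\lambda=\frac{20g}{\gamma\ell},\qquad
s=\left\lfloor\frac{\gamma^2\ell^2}{600g}\right\rfloor.$$
For large $n$, with $b$ as in Theorem 1, we have
$$\frac mn\le2^g,\quad g\le\frac{\gamma\ell}{250},\quad
2^{6g}\le\sqrt\Delta,\quad
\max(\ell,8b)\le s\le\Delta,\quad
(1+\lambda)^s\le\Delta. \tag{2}$$

Let $\nu$ be the distribution on subcubes of dimension at most $5g$ given by $\nu(Q)\propto\lambda^{\dim Q}$. For $1\le j\le 5g$, the ratio of the probabilities of dimensions $j-1$ and $j$ is $2j/(\lambda(\ell-j+1))\le\gamma$. Hence
$$\nu(\dim Q<4g)\le\gamma^g. \tag{3}$$

A *matching* of a set $I$ of pigeons is an injective choice of a hole in $Q_i$ for each $i\in I$. Call $\rho=(Q_1,\dots,Q_m)$ *admissible* if all its dimensions are at most $5g$ and every set of at most $\ell$ pigeons has a matching.

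From now on $\mathcal A$ is the family of admissible restrictions. Its $\lambda$-weighted distribution $\mu$ is $\nu^m$ conditioned on admissibility. Lemma 9 will show that $\mathcal A$ is nonempty.

For each subcube $Q$ of dimension at least $4g$, fix a set $\Gamma(Q)\subseteq Q$ of $16$ points whose pairwise distances lie between $g$ and $4g$. To obtain one, start at a point of $Q$ and flip any subset of four disjoint groups of $g$ free coordinates. For smaller $Q$, put $\Gamma(Q)=\emptyset$. Write $\Gamma(I)=\bigcup_{i\in I}\Gamma(Q_i)$.

Say that $Q$ is *bad* for a set of holes $H$ if $\dim Q<4g$ or $|\Gamma(Q)\cap H|\ge2$. Put $\epsilon=2^{-343g}$.

**Lemma 7.** *If $|H|\le n^\gamma$, then*
$$\nu(Q\text{ meets }H)\le\frac{2^{5g}|H|}{n},
\qquad
\nu(Q\text{ meets }H\text{ and is bad for }H)\le\epsilon\,\frac{2^{5g}|H|}{n}.$$

*Proof.* Conditioned on its dimension $k$, the subcube $Q$ contains a given hole with probability $2^k/n$. This proves the first bound.

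For the second, assume $H\ne\emptyset$. For $g\le j\le4g$, let $N_j$ be the number of ordered pairs of points of $H$ at distance $j$. We estimate $N_j$ by the Fourier method of [13]. For uniform $z\in\{0,1\}^\ell$, put
$$\phi(z)=\frac1{|H|}\Big(\sum_{x\in H}(-1)^{x\cdot z}\Big)^2,
\qquad f(z)=\sum_{|y|=j}(-1)^{y\cdot z}.$$
Then $\mathbb E\phi=1$, $0\le\phi\le|H|$, and $\mathbb E[\phi f]=N_j/|H|$.

Bonami's inequality [17, Theorem 9.21] states that a function of Fourier degree at most $j$ satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$. Take $p=\gamma\ell/j\ge2$. Using Jensen's inequality and $(\ell/j)^j\le\binom\ell j$, we get
$$\frac{N_j}{|H|}
\le\big(\mathbb E[\phi|f|^p]\big)^{1/p}
\le|H|^{1/p}p^{j/2}\binom\ell j^{1/2}
\le(4\gamma)^{j/2}\binom\ell j.$$

A given pair at distance $j$ lies in $Q$ with probability at most $\frac{2^{5g}}n\binom{5g}j/\binom\ell j$. Sum over the pairs, and use (3) for the small subcubes. The probability in question is at most
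$$\frac{2^{5g}|H|}{n}\Big(\gamma^g+2^{5g}(4\gamma)^{g/2}\Big)
\le\epsilon\,\frac{2^{5g}|H|}{n}.\qquad\blacksquare$$

Two pigeons are *adjacent* if their subcubes meet. Call a nonempty set $I$ of pigeons *dense* if it is connected and $|\Gamma(I)|\le14|I|$.

**Lemma 8.** *Let $t\le\Delta^{17}$. Under $\nu^m$, the expected number of dense sets of size $t$ containing a given pigeon $i_0$ is at most $100^{-t}$.*

*Proof.* A *configuration* is a set of $t$ pairs $(i,Q)$, with distinct pigeons including $i_0$, that makes these pigeons a dense set. Its weight is the product of the values $\nu(Q)$. We must bound the total weight of the configurations.

Put $R=2^{11g}$. Consider an auxiliary random process that is offered pairs one at a time. Let $H$ be the union of the subcubes accepted so far. Before the first acceptance, the candidates are the pairs $(i_0,Q)$. Afterwards they are the pairs $(i,Q)$ with $Q\cap H\ne\emptyset$.

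The first candidate not yet offered, in some fixed order, is offered next. It is accepted with probability $z/(1+z)$, where
$$z=\begin{cases}\nu(Q)/(\epsilon R)&\text{if $Q$ is bad for the current $H$,}\\ \nu(Q)/R&\text{otherwise.}\end{cases}$$
The process stops after $t$ acceptances, or when no candidate remains.

Fix a configuration and follow the run that accepts exactly its members. By connectivity, all $t$ are accepted. Each one that is not bad when accepted adds at least $15$ new points to the union of the sets $\Gamma(Q)$. By density, at least $t/15$ of them are bad.

We next bound the sum of $z$ over all offers in this run. By (3), the offers up to the first acceptance contribute at most $2$. Let $H^*$ be the union of the first $t-1$ accepted subcubes, so that $|H^*|\le(t-1)2^{5g}\le n^\gamma$. Every later offer meets $H^*$, and every bad one is bad for $H^*$. By Lemma 7, these offers contribute at most
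$$\frac{2m\,2^{5g}|H^*|}{nR}\le2(t-1).$$

The probability of the run is therefore
$$\prod_{\text{accepted}}z\ \prod_{\text{offered}}\frac1{1+z}
\ \ge\ e^{-2t}R^{-t}\epsilon^{-t/15}\prod_{\text{accepted}}\nu(Q).$$
Different configurations give different runs. Their total weight is thus at most $(e^2R\epsilon^{1/15})^t\le100^{-t}$. ∎

The next proof is the usual induction behind the Lovász Local Lemma and its conditional form [11].

**Lemma 9.** *The family $\mathcal A$ is nonempty. If an event $E$ depends only on the subcubes of $k$ given pigeons, then $\mu(E)\le(10/9)^k\,\nu^m(E)$.*

*Proof.* Call $J\subseteq[m]$ *safe* if each of its subsets of size at most $\ell$ has a matching. Let $Z_J$ be the probability of this under $\nu^m$. We show by induction on $|J|$ that $Z_J\ge0.9\,Z_{J\setminus\{i\}}$ for $i\in J$.

Suppose that $J\setminus\{i\}$ is safe and $J$ is not. Then $J$ contains a minimal set $I$ violating Hall's condition, with $i\in I$ and $|I|\le\ell$. This set is connected and its subcubes cover fewer than $|I|$ holes, so it is dense. Also $J\setminus I$ is safe.

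For fixed $I$, these last two events are independent. By Lemma 8 and the induction hypothesis,
$$Z_{J\setminus\{i\}}-Z_J
\le Z_{J\setminus\{i\}}\sum_{t\ge1}100^{-t}(10/9)^{t-1}
\le0.1\,Z_{J\setminus\{i\}}.$$
This completes the induction and shows that $Z_{[m]}>0$. If $E$ depends only on the pigeons in $I$, then $\mu(E)\le\nu^m(E)Z_{[m]\setminus I}/Z_{[m]}$, which gives the bound. ∎

Call $\rho\in\mathcal A$ *good* if no dense set has size in $[\ell,\Delta^{17}]$ and every hole lies in at most $\Delta$ of the subcubes $Q_i$.

**Lemma 10.** *A restriction $\rho\sim\mu$ is good with probability $1-o(1)$. For any term $T$, the set $\rho\cup T$ is consistent with probability at most $2^{-|T|/2}$.*

*Proof.* By Lemmas 8 and 9 and by (2), the probability that $\rho$ is not good is at most
$$m\sum_{t\ge\ell}90^{-t}+n\binom m\Delta\Big(\frac{10}9\cdot\frac{2^{5g}}n\Big)^\Delta
\le 2m\,90^{-\ell}+n\big(4/\sqrt\Delta\big)^\Delta=o(1).$$

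Under $\nu$, any $j$ given bits of a pigeon are all unset with probability at most $(5g/\ell)^j$. So $k$ consistent literals of one pigeon all escape falsification with probability at most $2^{-k}(1+5g/\ell)^k$. Multiplying over the pigeons and applying Lemma 9 gives
$$\Big(\frac{10}9\cdot\frac{1+5g/\ell}2\Big)^{|T|}\le2^{-|T|/2}.\qquad\blacksquare$$

**Lemma 11.** *If $\rho$ is good, then there are a set $C$ of pigeons and a matching $\tau$ of $C$ with the following property. Put $G_i=\Gamma(Q_i)\setminus\tau(C)$ and $G(I)=\bigcup_{i\in I}G_i$. Then*
$$|G(I)|\ge13|I|\quad\text{for all }I\subseteq[m]\setminus C\text{ with }|I|\le\Delta^{13}. \tag{4}$$

*Proof.* Start with $C=\emptyset$. We maintain that each connected component $B$ of $C$ satisfies
$$|B|<\ell\qquad\text{and}\qquad|\Gamma(B)\cup\tau(B)|\le14|B|.$$

Suppose that (4) fails for some $I$. Passing to a component, we may assume that $I$ is connected. Let $B$ be the component of $C\cup I$ containing $I$. Then $|B|\le|I|(1+2^{5g}\Delta\ell)\le\Delta^{17}$.

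The set $B\setminus I$ is a union of components of $C$. Every hole of $\Gamma(I)\cap\tau(C)$ belongs to $\tau(B\setminus I)$. Hence
$$|\Gamma(B)\cup\tau(B\setminus I)|\le14|B\setminus I|+13|I|.$$
So $B$ is dense, and goodness gives $|B|<\ell$.

By admissibility, $B$ has a matching. Using augmenting paths, we may choose one whose image contains $\tau(B\setminus I)$. It uses just $|I|$ further holes, none of which lies in a subcube of another component.

Add $I$ to $C$ and use this matching on $B$. The invariant is preserved. Since $C$ grows at each step, the process ends with (4) true. ∎

### 5.3. The Adversary's strategy

Fix a good $\rho$, with $C,\tau,G$ from Lemma 11. Call the pigeons outside $C$ *free*. The *holes of* a free pigeon $i$ are now the at most $16$ elements of $G_i$.

A *placement* is a partial injective map $\alpha$ on the free pigeons with $\alpha(i)\in G_i$. Let $[\alpha]$ be the restriction obtained from $\rho$ by sending pigeons to holes according to $\tau\cup\alpha$. We say that $\alpha$ satisfies a term or DNF if $[\alpha]$ does.

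Let $\mathcal H$ be the family of placements $\alpha$ such that
$$|G(I)\setminus\operatorname{im}\alpha|\ge|I|$$
for every set $I$ of at most $\Delta^{13}$ unplaced free pigeons. The following argument is due to Feldman, Friedman and Pippenger [10].

**Lemma 12** (Extension Lemma)**.** *The family $\mathcal H$ contains the empty placement and is closed under subsets. Every $\alpha\in\mathcal H$ with $|\alpha|<\Delta^{13}/2$ can be extended within $\mathcal H$ to any given free pigeon.*

*Proof.* The first claim follows from (4). The second holds because unplacing a pigeon also releases one of its holes.

For the third, call a set $I$ *tight* if equality holds in the definition of $\mathcal H$. By (4), tight sets have size at most $|\alpha|$. The function $|G(I)\setminus\operatorname{im}\alpha|-|I|$ is submodular, so the union of two tight sets is tight.

Given an unplaced pigeon $i$, let $I^*$ be the largest tight set avoiding $i$. The inequality for $I^*\cup\{i\}$ provides a hole of $i$ outside $\operatorname{im}\alpha\cup G(I^*)$. Place $i$ there. Among the sets avoiding $i$, the tight ones lose no hole and the others lose at most one. ∎

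Call a placement *$k$-closed* if every unplaced free pigeon has at most $k$ of its holes in the image. We use two consequences of (4).

**(a)** If $Z$ is a set of fewer than $\Delta^{13}$ holes, then at most $|Z|/2$ free pigeons have five or more holes in $Z$. Indeed, any set $I$ of at most $\Delta^{13}$ such pigeons satisfies $13|I|\le|Z|+11|I|$.

**(b)** If $\alpha$ is $12$-closed, then every restriction between $\rho$ and $[\alpha]$ is admissible. Indeed, $|G(I)\setminus\operatorname{im}\alpha|\ge13|I|-12|I|$ for sets $I$ of at most $\ell$ unplaced free pigeons. By Hall's theorem, $\tau\cup\alpha$ extends to any such set.

Put
$$v=2\Delta^3,\qquad u=\Delta^{10},\qquad q=4su.$$
All placements below have size at most $4q<\Delta^{13}/2$, so Lemma 12 applies to those in $\mathcal H$. Say that $\pi\in\mathcal H$ *rejects* a DNF if no extension of $\pi$ in $\mathcal H$ of size at most $3q$ satisfies it.

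**Lemma 13.** *Suppose that the $s$-DNF $\mathcal D$ has no $v$-flower over $\rho$. For every $\alpha\in\mathcal H$ with $|\alpha|\le2q$, there is a placement $\pi$ with $|\pi|\le q$ and $\alpha\cup\pi\in\mathcal H$ that satisfies or rejects $\mathcal D$.*

*Proof.* Assume there is no such $\pi$. We construct a flower in three steps.

*Step 1: a long sequence of queries.* We build $4$-closed placements
$$\emptyset=\pi_0\subseteq\pi_1\subseteq\dots\subseteq\pi_u$$
with $\alpha\cup\pi_j\in\mathcal H$ and $|\pi_j|\le4sj$. By assumption, none of them will satisfy or reject $\mathcal D$.

Given $\pi_{j-1}$, choose an extension $\beta\in\mathcal H$ of size at most $3q$ that satisfies a term $T_j$ of $\mathcal D$. Initially let $\sigma_j$ be the part of $\beta\setminus\pi_{j-1}$ on the pigeons mentioned in $T_j$. It is nonempty.

While some free pigeon not placed by $\pi_{j-1}\cup\sigma_j$ has at least five holes in $\operatorname{im}\sigma_j$, add it to $\sigma_j$. Use its value under $\beta$, extending $\beta$ by Lemma 12 if necessary. By (a), the added pigeons always form at most half of $\sigma_j$, so $|\sigma_j|\le2s$. At the end:

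- $\pi_{j-1}\cup\sigma_j$ is a placement satisfying $T_j$;
- every free pigeon that it leaves unplaced has at most four holes in $\operatorname{im}\sigma_j$.

To form $\pi_j$, add the pigeons of $\operatorname{dom}\sigma_j$ to $\pi_{j-1}$. Then keep adding free pigeons with at least five holes in the current image until the placement is $4$-closed. This time take the values from $\alpha$ where it is defined, and otherwise use Lemma 12 to keep the union with $\alpha$ in $\mathcal H$.

By (a), the pigeons added to restore closedness, over all rounds so far, form at most half of the placement. So $|\pi_j|\le4sj$.

*Step 2: choosing rounds that do not interfere.* Write $\pi=\pi_u$. For $Y\subseteq\operatorname{dom}\pi$ and $k\ge4$, let $\mathrm{cl}_k(Y)$ be the least subset of $\operatorname{dom}\pi$ that contains $Y$ and on which $\pi$ is $k$-closed.

This set is obtained by repeatedly adding pigeons with more than $k$ holes in the current image. All these pigeons lie in $\operatorname{dom}\pi$, because $\pi$ is $4$-closed. By (a), $|\mathrm{cl}_4(Y)|\le2|Y|$.

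For each $j$, define two sets of free pigeons:

- $Y_j$ consists of the pigeons placed by $\pi_{j-1}$ that are mentioned in $T_j$ or have a hole in $\operatorname{im}\sigma_j$;
- $X_j$ consists of the pigeons not placed by $\pi_{j-1}$ that have a hole in $\operatorname{im}\sigma_j$.

Then $|Y_j|\le3s\Delta$, $|X_j|\le2s\Delta$ and $\operatorname{dom}\sigma_j\subseteq X_j$. The domains of the $\sigma_j$ are disjoint, so each hole lies in at most $\Delta$ of their images. Consequently each pigeon lies in at most $16\Delta$ of the sets $X_j$.

We claim that there is a set $J\subseteq[u]$ of size $v$ such that, for every $j\in J$,
$$X_j\ \text{ is disjoint from }\
\bigcup_{j'\in J\setminus\{j\}}X_{j'}\ \cup\
\mathrm{cl}_4\Big(\bigcup_{j'\in J\setminus\{j\}}Y_{j'}\Big). \tag{5}$$
Draw $v$ indices independently and uniformly from $[u]$. Given all but one of them, the set to be avoided has at most $8vs\Delta$ pigeons. So the remaining index fails with probability at most $128vs\Delta^2/u$.

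The total failure probability is at most $128v^2s\Delta^2/u\le512/\Delta<1$. Successful indices are distinct because each $X_j$ is nonempty. This proves the claim.

*Step 3: the flower.* Let $\kappa$ be the part of $\pi$ on $\mathrm{cl}_8(\bigcup_{j\in J}Y_j)$. The union of two $4$-closed parts of $\pi$ is $8$-closed. Hence, for each $j\in J$,
$$\operatorname{dom}\kappa\subseteq\operatorname{dom}\pi_{j-1}\ \cup\
\mathrm{cl}_4\Big(\bigcup_{j'\in J\setminus\{j\}}Y_{j'}\Big).$$
By (5), $\operatorname{dom}\kappa$ is disjoint from $X_j$.

We check that $\theta=\kappa\cup\bigcup_{j\in J}\sigma_j$ is a placement. The domains of its parts are disjoint, so only the holes need checking.

Suppose that $\kappa$ sends a pigeon into $\operatorname{im}\sigma_j$. This pigeon is not in $X_j$, so it is placed by $\pi_{j-1}$. That contradicts the injectivity of $\pi_{j-1}\cup\sigma_j$. Suppose instead that $j<j'$ and $\sigma_{j'}$ sends a pigeon into $\operatorname{im}\sigma_j$. This pigeon lies in $X_j\cap X_{j'}$, contradicting (5).

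Next, $\theta$ is $12$-closed. Let $i$ be a free pigeon that it leaves unplaced. At most eight holes of $i$ lie in $\operatorname{im}\kappa$. If $i$ has a hole in $\operatorname{im}\sigma_j$ for some $j\in J$, then $i\in X_j$, because $Y_j\subseteq\operatorname{dom}\kappa$. By (5) this happens for at most one $j$, and by Step 1 it accounts for at most four holes.

Finally, $\kappa\subseteq\pi$ does not satisfy $\mathcal D$, whereas $\kappa\cup\sigma_j$ satisfies $T_j$. By (b), the core $[\kappa]$ and the petals $[\kappa\cup\sigma_j]\setminus[\kappa]$, for $j\in J$, form a $v$-flower over $\rho$. This is a contradiction. ∎

### 5.4. Lower bounds for $\text{Bin-PHP}^m_n$

We prove a statement that will also cover the unary encoding. A *pigeon refutation* is a sequence of DNFs in the variables $\omega_{i,j}$ that ends with the empty DNF. Each line must be of one of two kinds.

- It is *initial*: there are at most two pigeons such that every restriction sending them to distinct holes satisfies the line.
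- It follows from at most two earlier lines by a strongly sound inference.

Every DNF-refutation of $\text{Bin-PHP}^m_n$ is a pigeon refutation.

**Theorem 14.** *Take the parameters of Section 5.2, with $n$ sufficiently large. Let $\mathcal T$ be a set of at most $2^{s/4-2}$ terms, each with at least $s/2$ literals. Suppose that, in a pigeon refutation, every term with more than $s$ literals contains a member of $\mathcal T$. Then the refutation has more than $2^{\Delta-2}$ lines.*

*Proof.* Suppose it has at most $2^{\Delta-2}$ lines. The *narrow part* of a line consists of its terms with at most $s$ literals.

Draw $\rho\sim\mu$. By Lemma 6 with $h=\Delta$, and by (2), a given narrow part has a $v$-flower over $\rho$ with probability at most $2^{-\Delta}$. So some narrow part has one with probability at most $1/4$. By Lemma 10, $\rho$ is consistent with some member of $\mathcal T$ with probability at most $1/4$, and it fails to be good with probability $o(1)$.

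Fix $\rho$ avoiding all three events. No placement satisfies a term of the refutation with more than $s$ literals. Hence the conclusion of Lemma 13 holds for every line.

We walk backwards through the refutation, keeping a placement in $\mathcal H$ of size at most $q$ that rejects the current line. The empty placement rejects the last line.

Suppose that $\pi$ rejects a line with premises $\mathcal D_1,\mathcal D_2$, which may coincide. Two applications of Lemma 13 give placements $\pi^1,\pi^2$ of size at most $q$, with $\pi\cup\pi^1\cup\pi^2\in\mathcal H$, such that each $\pi^k$ satisfies or rejects $\mathcal D_k$.

If both premises were satisfied, this union would satisfy the conclusion. It has size at most $3q$, so this is impossible. Thus some $\pi^k$ rejects $\mathcal D_k$, and we continue from there.

Eventually some $\pi$ rejects an initial line. By Lemma 12, extend $\pi$ to a placement $\beta\in\mathcal H$ that covers whichever of the line's at most two pigeons are free. Since $\tau\cup\beta$ is injective, $\beta$ satisfies the line. This is a contradiction. ∎

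*Proof of Theorem 1.* For part 1, we have $b\le s$, so Theorem 14 applies with $\mathcal T=\emptyset$. Moreover $2^{\Delta-2}\ge2^{n^c}$ for large $n$.

For part 2, suppose that a DNF-refutation has fewer than $2^b$ lines. Let $\mathcal T$ be the set of its terms with more than $s$ literals. The terms of initial lines are single literals, and each inference creates at most one new term. So $|\mathcal T|\le2^b\le2^{s/4-2}$ by (2). Theorem 14 now gives more than $2^{\Delta-2}>2^b$ lines, a contradiction. ∎

## 6. From the binary to the unary encoding

The unary $\mathrm{PHP}^m_n$ has the clauses $\bigvee_a x_{i,a}$ and $\neg x_{i,a}\vee\neg x_{i',a}$ for $i\ne i'$. The functionality axioms are $\neg x_{i,a}\vee\neg x_{i,a'}$ for $a\ne a'$. We use the substitution that [9] applies to Resolution.

*Proof of Corollary 2.* Replace $x_{i,a}$ by the conjunction of $\ell$ literals saying that pigeon $i$ goes to $a$. Replace $\neg x_{i,a}$ by the complementary clause. Distribute to turn each line $\mathcal D$ into a DNF $\mathcal D^*$.

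A binary restriction $(Q_1,\dots,Q_m)$ induces a unary restriction, in which $x_{i,a}$ is true if $Q_i=\{a\}$ and false if $a\notin Q_i$. The binary restriction satisfies $\mathcal D^*$ exactly when the unary one satisfies $\mathcal D$. So inferences remain strongly sound and axioms become initial lines. We obtain a pigeon refutation with the same number of lines.

A $\mathrm{Res}(b/\ell)$ refutation gives terms with at most $b\le s$ literals. Theorem 14 with $\mathcal T=\emptyset$ proves the first bound.

Now suppose that a $\mathrm{Res}(b)$ refutation has fewer than $2^b$ lines. The positive literals of a unary term $T$ translate to a single binary term $T^+$. Every term produced from $T$ consists of $T^+$ and at most $b\le s/2$ further literals. If one of these terms has more than $s$ literals, then $|T^+|>s/2$, and we put $T^+$ into $\mathcal T$.

The initial lines contribute nothing to $\mathcal T$, since $\ell\le s$. So $|\mathcal T|\le2^b$, and Theorem 14 gives a contradiction as before. ∎

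## 7. Final remarks

Our lower bound for DNF-refutations is superpolynomial only when $m=n^{1+o(1)}$. It does not settle the question of [9] for $m=n^2$. With that many pigeons, the restriction would have to leave a constant fraction of the bits unset, and $\lambda$ would no longer be small.

We also do not prove the conjecture of [16] for DNF-refutations of the unary encoding. A long conjunction of negative unary literals can confine a pigeon to an arbitrary set of holes. Our restriction relies on the fact that a single bit is usually constant on a small subcube, and arbitrary sets lack this property.

Two quantitative questions remain. What is the least $s$ for which $\text{Bin-PHP}^{2n}_n$ has quasipolynomial $\mathrm{Res}(s)$ refutations? By Theorem 1 and [16], it is polylogarithmic and at least of order $\log^2 n$. And is the exponent $s/(s+1)$ in Theorem 3 optimal for $s\ge2$?
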